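# On the exponential convergence of Matching Pursuits in Walsh wavelet packet dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract:** Villemoes proved that Matching Pursuit (MP) converges at a uniform exponential rate on sums of two Walsh wavelet packets. We treat sums of any number $m$ of them. The error is halved every $O(m^{4+\varepsilon})$ steps, whatever the scales, positions, frequencies and coefficients. For an arbitrary function, the error of MP exceeds that of best $m$-term approximation only by an exponentially small term, with no penalization factor and no restriction on $m$. Conversely, some $m$-term sums require order $m^2$ steps per digit of accuracy. The upper bounds hold, with suitable exponents, in every dictionary with the same butterfly structure and coherence below one. For Vilenkin wavelet packets, the upper and lower exponents match asymptotically as the radix grows.

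**Key-words:** matching pursuit, wavelet packets, coherent dictionary, Lebesgue inequality, nonlinear approximation, bootstrap percolation.

## 1 Introduction

Let $\mathcal D$ be a dictionary of unit vectors, or *atoms*, in a Hilbert space $\mathcal H$. Let $\sigma_m(f)$ be the distance from $f$ to the set of linear combinations of $m$ atoms. The Matching Pursuit (MP) of Mallat and Zhang [10] repeatedly removes from $f$ its component along the best correlated atom, leaving a residual $r_n$ after $n$ steps. It was designed for very redundant time-frequency dictionaries, such as wavelet packets, and one would like to compare $\|r_n\|$ with $\sigma_m(f)$ in those dictionaries.

In a general dictionary, MP may converge only polynomially fast even on a sum of two atoms, as shown by DeVore and Temlyakov [4]; see [7] for sharp worst-case rates. Positive results usually assume that small sets of atoms are nearly orthogonal. Building on work of Tropp [12], Gribonval and Vandergheynst [6] proved exponential convergence on $m$-term sums when $m<(1+1/\mu)/2$, where $\mu$ is the coherence. In half of that range, they showed that MP reaches the error $\sqrt{1+4m}\,\sigma_m(f)$. Later work on MP assumes bounded cumulative coherence [8] or restricted eigenvalue conditions [9]. For Orthogonal Matching Pursuit (OMP), near-best approximation is known under restricted isometry [3, 14].

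None of these hypotheses is useful for Walsh wavelet packets. Their coherence is $1/\sqrt2$, and three atoms can be linearly dependent. Nevertheless, Villemoes [13] proved that $\|r_n\|^2\le(3/4)^n\|f\|^2$ for every sum of *two* Walsh atoms. This result motivated [6], whose coherence criterion, as its authors point out, covers only $m=1$ in this dictionary. They close by asking for a theory that applies to more useful dictionaries.

We provide one for the Walsh dictionary. On a fixed finite sum of Walsh atoms, exponential convergence is easy, because the pursuit stays in a time-frequency rectangle containing the atoms. The resulting rate depends on the area of that rectangle, which is unbounded even for $m=2$. The problem is to find a rate that depends on $m$ alone. To our knowledge, none was available for $m\ge3$.

**Theorem 1** *Let $\mathcal D$ be the Walsh wavelet packet dictionary and let $\kappa>4$. There is a constant $C=C(\kappa)$ with the following property. Every set of $m$ atoms is contained in a finite set $J$ of atoms, spanning a space $V_J$ of dimension at most $Cm^\kappa$, such that for every $f\in V_J$:*

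1. *MP and OMP select only atoms of $J$;*
2. *their residuals satisfy $\|r_n\|^2\le\big(1-\frac1{Cm^\kappa}\big)^n\|f\|^2$;*
3. *OMP reaches a zero residual within $Cm^\kappa$ steps.*

The second result requires no sparsity. It is a Lebesgue inequality with constant one for plain MP.

**Theorem 2** *In the same dictionary, for every $\kappa>8$ there is a constant $C=C(\kappa)$ such that the residuals of MP satisfy*
$$\|r_n\|^2\le\sigma_m(f)^2+\Big(1-\frac1{Cm^\kappa}\Big)^n\|f\|^2$$
*for all $f\in L^2$ and all $m,n\ge1$.*

In an incoherent dictionary, order $m$ steps halve the error [6]. The third result shows that this fails here.

**Theorem 3** *There is an absolute constant $C$ such that, for every $m\ge2$, some combination of at most $m$ Walsh atoms satisfies*
$$\lim_{n\to\infty}\|r_n\|^{1/n}\ge e^{-C/m^2}$$
*for every run of MP, however ties are broken. Moreover, for infinitely many $m$ there is an $m$-term sum on which OMP needs $m^2/2$ steps.*

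These statements are special cases of Theorems 6–8. For Vilenkin wavelet packets of radix $q>25$, Theorems 1 and 2 both hold for every
$$\kappa>\frac{2\ln q}{\ln(q/25)},$$
while neither holds for any $\kappa<2$. The exponents are therefore asymptotically sharp as $q\to\infty$. We do not determine the exact exponents for $q=2$.

Section 2 introduces butterfly dictionaries and a geometric condition under which a linearly dependent set of atoms is stable. Section 3 shows that any $m$ atoms lie in a set that meets this condition and spans a space of polynomial dimension. Section 4 treats arbitrary functions, Section 5 proves the lower bounds, and Section 6 returns to Villemoes' theorem.

Two ingredients are borrowed. The idea of confining the pursuit to an enlarged set of atoms is that of Villemoes, as explained in [6, Section 5]. Bounding a closure process by the dimension of a span of generic vectors is the linear algebra method of bootstrap percolation [2]. The process behind our construction is a multiscale relative of line percolation [1].

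## 2 Matching Pursuit(s) in butterfly dictionaries

### 2.1 The pursuits

Inner products are linear in the first variable. Starting from $r_0=f$, Weak($\alpha$) MP selects an atom $g$ with
$$|\langle r_n,g\rangle|\ge\alpha\sup_{g'\in\mathcal D}|\langle r_n,g'\rangle|$$
and sets $r_{n+1}=r_n-\langle r_n,g\rangle g$. Weak($\alpha$) OMP uses the same selection rule, but subtracts from $f$ its projection onto the span of all selected atoms. Following [6], Weak($\alpha$) General MP may subtract any element of that span.

MP and OMP correspond to $\alpha=1$. A pursuit stops if the supremum vanishes.

### 2.2 Tiles and cells

We use the phase plane description of wavelet packets, as in [11]. Fix an integer $q\ge2$. An *interval* is a $q$-adic subinterval of $[0,\infty)$, and $\hat I$ denotes the parent of $I$. A product of intervals is a *tile* if it has area $1$, and a *cell* if it has area $q$. A tile $t=I_t\times\omega_t$ has *level* $\ell(t)=j$ if $|I_t|=q^{-j}$ and $|\omega_t|=q^j$.

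A cell contains $q$ *lower* tiles of some level $j$ and $q$ *upper* tiles of level $j+1$. Each tile $t$ is an upper tile of its *lower cell* $\hat I_t\times\omega_t$, and a lower tile of its *upper cell* $I_t\times\hat\omega_t$.

We write $p\prec t$ if $I_t\subsetneq I_p$ and $\omega_p\subsetneq\omega_t$, and we set $d(p,t)=|\ell(p)-\ell(t)|$. Two tiles intersect exactly when they are equal or comparable. If $p\prec t$, each intermediate level has exactly one tile $s$ with $p\prec s\prec t$. Together with $p$ and $t$, these tiles form the *chain* from $p$ to $t$.

**Definition 1** *A **butterfly dictionary** of radix $q$ is a family of unit vectors $g_t$, indexed by the tiles, such that:*

* *(B1) atoms of the same level are orthogonal;*
* *(B2) the lower atoms and the upper atoms of each cell span the same space;*
* *(B3) the supremum $\mu$ of $|\langle g_p,g_t\rangle|$, over lower and upper tiles of a common cell, is less than $1$.*

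Necessarily $\mu\ge q^{-1/2}$. Iterating (B2) expands $g_t$ in the atoms of any other level whose tiles meet $t$. Hence disjoint tiles carry orthogonal atoms, and
$$\langle g_p,g_t\rangle=\langle g_p,g_s\rangle\langle g_s,g_t\rangle\quad(p\prec s\prec t),\qquad|\langle g_p,g_t\rangle|\le\mu^{d(p,t)}.\tag{1}$$
In particular, $\mu$ is the coherence. A tile meets only finitely many tiles of each level, so (1) shows that any sequence of distinct atoms tends weakly to zero. The supremum in the selection rule is therefore always attained.

### 2.3 Walsh and Vilenkin wavelet packets

Let $G$ be an abelian group of order $q$. Label its elements $0,\dots,q-1$, with $0$ neutral, and its characters $\chi_0,\dots,\chi_{q-1}$, with $\chi_0=1$. For $x=\sum_{l\ge1}x_lq^{-l}\in[0,1)$ and $n=\sum_{l\ge1}n_lq^{l-1}$, put $W_n(x)=\prod_l\chi_{n_l}(x_l)$. Extend $W_n$ by zero outside $[0,1)$. The *Vilenkin wavelet packets* are
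$$g_t(x)=q^{j/2}W_n(q^jx-k),\qquad t=[kq^{-j},(k+1)q^{-j})\times[nq^j,(n+1)q^j).$$
Since $W_{qn+\xi}(x)=\sum_z\chi_\xi(z)W_n(qx-z)$, they form a butterfly dictionary in $L^2(0,\infty)$ with $\mu=q^{-1/2}$.

The Walsh dictionary is the case $G=\mathbb Z/2$. Keeping only every $d$-th Walsh scale gives $G=(\mathbb Z/2)^d$. The Walsh dictionary of $L^2(\mathbb R)$ consists of two orthogonal copies of the half-line dictionary. Our proofs apply to it by constructing $J$ in each copy, which at most doubles $C$.

### 2.4 Stability of saturated sets

Let $J$ be a finite nonempty set of tiles. Write $V_J=\operatorname{span}(g_p,\ p\in J)$, let $|U_J|$ be the area of $U_J=\bigcup_{p\in J}p$, and put
$$\lambda_J(v)=\max_{p\in J}|\langle v,g_p\rangle|.$$

A cell is *full* if all its $2q$ tiles belong to $J$. A tile of $J$ is a *top exit* if its upper cell is not full, and a *bottom exit* if its lower cell is not full.

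For any tile $t$, let $Z^-(t)$ be the set of tiles $s\in J$ such that $s\prec t$ and no tile of $J$ lies strictly between $s$ and $t$. Define $Z^+(t)$ in the same way with $s\succ t$.

If the lower cell of $t$ is not full, every $s\in Z^-(t)$ is a top exit. Indeed, the upper cell of $s$ is the lower cell of the next tile of the chain, and that tile either equals $t$ or is not in $J$. Symmetrically, if the upper cell of $t$ is not full, $Z^+(t)$ consists of bottom exits.

**Definition 2** *Let $1<\rho<1/\mu$ and let $K\ge1$ be an integer. The set $J$ is **$(\rho,K)$-saturated** if:*

* *(S1) $\sum_{s\in Z^-(t)}\rho^{-d(s,t)}\le1$ whenever the lower cell of $t$ is not full, and $\sum_{s\in Z^+(t)}\rho^{-d(s,t)}\le1$ whenever its upper cell is not full;*
* *(S2) if $s$ is a top exit, $s'$ is a bottom exit and $\ell(s')>\ell(s)$, then $\ell(s')-\ell(s)\ge K$.*

**Theorem 4** *Let $J$ be $(\rho,K)$-saturated, and put*
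$$\nu=\rho\mu,\qquad\theta=\nu^K,\qquad\delta=\nu^{\lceil K/2\rceil},\qquad N=|U_J|/(1-\theta)^3.$$

1. *We have $\dim V_J\le N$, and $\|v\|^2\le N\lambda_J(v)^2$ for all $v\in V_J$.*
2. *For each $t\notin J$, one can choose $Z(t)\in\{Z^-(t),Z^+(t)\}$ so that, for all $v\in V_J$,*
$$|\langle v,g_t\rangle|\le\eta_t\,\lambda_J(v),\qquad\eta_t:=\frac{S_t+\delta}{1-\theta},\qquad S_t:=\sum_{s\in Z(t)}|\langle g_s,g_t\rangle|\le\nu.\tag{2}$$

Inequality (2) replaces the stability condition of [6, 12]. The atoms of $J$ may be linearly dependent, so the proof controls certain partial sums at the exits instead of individual coefficients.

**Proof:** Write $v=\sum_{p\in J}c_pg_p$. For each tile $t$, put
$$x_t=\sum_{p\in J,\ p\preceq t}c_p\langle g_p,g_t\rangle,\qquad y_t=\sum_{p\in J,\ p\succeq t}c_p\langle g_p,g_t\rangle.$$
For each $p\in J$ with $p\prec t$, there is exactly one $s\in Z^-(t)$ with $p\preceq s$. It is the last tile of $J$ before $t$ on the chain from $p$ to $t$. Group the terms according to $s$, do likewise above $t$, and use (1). This gives
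$$\begin{aligned}\langle v,g_t\rangle&=x_t+\sum_{s\in Z^+(t)}y_s\langle g_s,g_t\rangle=y_t+\sum_{s\in Z^-(t)}x_s\langle g_s,g_t\rangle&&(t\in J),\\ \langle v,g_t\rangle&=\sum_{s\in Z^-(t)}x_s\langle g_s,g_t\rangle+\sum_{s\in Z^+(t)}y_s\langle g_s,g_t\rangle&&(t\notin J).\end{aligned}\tag{3}$$
If $Z$ is one of the sets in (S1) and all its elements are at distance at least $d$ from $t$, then
$$\sum_{s\in Z}\mu^{d(s,t)}=\sum_{s\in Z}\nu^{d(s,t)}\rho^{-d(s,t)}\le\nu^d.\tag{4}$$

*A bound at the exits.* Let $M$ be the largest of the numbers $|x_t|$ at top exits and $|y_t|$ at bottom exits. The first line of (3), together with (S2) and (4), gives $M\le\lambda_J(v)+\theta M$. Hence
$$M\le\lambda_J(v)/(1-\theta).\tag{5}$$

*Atoms outside $J$.* If $t\notin J$, neither of its cells is full. By (S2), one of the sets $Z^\pm(t)$ has no element at distance less than $\lceil K/2\rceil$ from $t$. Let $Z(t)$ be the other one. Then (2) follows from (3), (4) and (5).

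*The energy.* The partial sum $v_j=\sum_{\ell(p)\le j}c_pg_p$ is a finite combination of atoms of level $j$, with coefficients $x_t$. Let $\mathcal E_j$ be the sum of $|x_t|^2$ over the tiles of level $j$ whose upper cell is not full.

A tile counted in $\mathcal E_{j+1}$ is either a top exit or lies outside $J$. In the second case its lower cell is not full, and $x_t=\langle v_j,g_t\rangle$. By (B2), the total contribution of the tiles in this second case is at most $\mathcal E_j$. Now $\mathcal E_j=0$ for very negative $j$, and $\mathcal E_j=\|v\|^2$ for large $j$. Summing over levels gives
$$\|v\|^2\le\sum_{t\text{ top exit}}|x_t|^2.\tag{6}$$
The $x_t$ are linear in the coefficients $c_p$, so (6) also bounds $\dim V_J$ by the number of top exits.

*The number of top exits.* From each top exit $t$, remove its intersections with all tiles $s\in J$ such that $s\succ t$. The remaining sets are pairwise disjoint. The removed part of $t$ is covered by the tiles of $Z^+(t)$, and $|t\cap s|=q^{-d(s,t)}\le\mu^{d(s,t)}$. By (S2) and (4), it has area at most $\theta$. There are therefore at most $|U_J|/(1-\theta)$ top exits. With (5) and (6), this proves the first statement. ■

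## 3 MP on $m$-term expansions

### 3.1 Small saturated sets

One could try to saturate a set by adding tiles wherever (S1) fails. However, a repair in the time direction creates violations in the frequency direction, and conversely. The next theorem shows that polynomial area suffices for all these repairs.

**Theorem 5** *Let $\rho\in(1,1/\mu)$ be rational. Suppose that either*
$$K=1\ \text{ and }\ \kappa\ge\frac{\ln q}{\ln\rho},\qquad\text{or}\qquad K\ge2\ \text{ and }\ \kappa>\frac{2\ln q}{\ln\rho}.$$
*Then every set of $m$ tiles is contained in a $(\rho,K)$-saturated set $J$ with $|U_J|\le Cm^\kappa$, where $C$ depends only on $q,\rho,K,\kappa$.*

The proof uses auxiliary vector spaces, unrelated to $\mathcal H$, and needs two lemmas. By a *tree* we mean the family of all subintervals of a root interval down to a given length.

**Lemma 1** *Let $b$ be a positive integer-valued function on a tree $\mathcal T$, nondecreasing under inclusion. There are real vector spaces $F_\omega$, $\omega\in\mathcal T$, with $\dim F_\omega=b(\omega)$ and $F_\omega\subset F_{\omega'}$ whenever $\omega\subset\omega'$, such that for every $\mathcal A\subset\mathcal T$,*
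$$\dim\sum_{\omega\in\mathcal A}F_\omega=\min_{\mathcal C}\sum_{\omega\in\mathcal C}b(\omega).\tag{7}$$
*The minimum is over the families $\mathcal C\subset\mathcal T$ such that each member of $\mathcal A$ is contained in a member of $\mathcal C$.*

**Proof:** We use induction on the depth, the case of a single interval being clear. Let $\omega_0$ be the root, and construct the spaces separately in the subtree of each child $\omega'$.

On a prescribed subspace $Y$, a generic linear map $\bigoplus_{\omega'}F_{\omega'}\to\mathbb R^{b(\omega_0)}$ has rank $\min(\dim Y,b(\omega_0))$. Choose a map with this property for each of the finitely many sums of spaces already constructed. It is injective on each $F_{\omega'}$. Replace all spaces by their images, and put $F_{\omega_0}=\mathbb R^{b(\omega_0)}$.

If $\omega_0\in\mathcal A$, both sides of (7) equal $b(\omega_0)$. Otherwise, each side is the minimum of $b(\omega_0)$ and the sum of the corresponding quantities for the subtrees. ■

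**Lemma 2** *Let $(E_I)$ and $(F_\omega)$ be given by Lemma 1 on two trees. Suppose that $\dim E_I\ge c|I|^\gamma$ and $\dim F_\omega\ge c|\omega|^\gamma$, where $c>0$ and $0<\gamma\le1$. If $J$ is a set of tiles with sides in these trees, then*
$$\dim\sum_{p\in J}E_{I_p}\otimes F_{\omega_p}\ge c^2|U_J|^\gamma.$$

**Proof:** By (7) and the subadditivity of $x\mapsto x^\gamma$,
$$\dim\sum_{\omega\in\mathcal A}F_\omega\ge c\,\Big|\bigcup_{\omega\in\mathcal A}\omega\Big|^\gamma,\tag{8}$$
and the same holds for the spaces $E_I$.

Let $W$ be the sum in the statement. For each $\omega$ in the second tree, put
$$Y_\omega=\sum_{p\in J,\ \omega_p\supset\omega}E_{I_p},\qquad h(\omega)=\dim Y_\omega.$$
Then $Y_\omega\otimes F_\omega\subset W$. For a point $\xi$ of the root, let $h(\xi)$ be the value of $h$ on the leaf containing $\xi$. By (8), $h(\xi)\ge c|U^\xi|^\gamma$, where $U^\xi=\{x:(x,\xi)\in U_J\}$. Thus $\|h\|_{L^{1/\gamma}}\ge c|U_J|^\gamma$.

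The spaces $X_i=\sum_{h(\omega)\ge i}F_\omega$, $i\ge1$, decrease to zero. Build a basis of $X_1$ by extending a basis of $X_{i+1}$ to one of $X_i$, for decreasing $i$. Take each new vector $u$ in some $F_\omega$ with $h(\omega)\ge i$. The corresponding subspaces $Y_\omega\otimes u$ of $W$ are independent, and those added at stage $i$ have dimension at least $i$. Therefore
$$\dim W\ge\sum_{i\ge1}i\,(\dim X_i-\dim X_{i+1})=\sum_{i\ge1}\dim X_i\ge c\sum_{i\ge1}|\{\xi:h(\xi)\ge i\}|^\gamma.$$
Since $h=\sum_i\mathbf 1_{\{h\ge i\}}$, the triangle inequality in $L^{1/\gamma}$ shows that the last sum is at least $\|h\|_{L^{1/\gamma}}$. ■

**Proof:** (of Theorem 5)

*Choice of weights.* We first choose two sets of levels. If $K=1$, take $A=B=\mathbb Z$ and $\gamma=\ln\rho/\ln q$. If $K\ge2$, put $P=2L+K$ and take
$$A=\{1,\dots,L\}+P\mathbb Z,\qquad B=\{L+1,\dots,2L\}+P\mathbb Z,\qquad\gamma=\frac LP\,\frac{\ln\rho}{\ln q},$$
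where the integer $L$ is large enough that $1/\gamma\le\kappa$. In both cases $\gamma<1$, and
$$j\in B,\quad j'\in A,\quad j'>j\quad\Longrightarrow\quad j'-j\ge K.\tag{9}$$

Define weights $a(I)$ and $b(\omega)$, depending only on length and equal to $1$ at length $1$, as follows.

* If $|I|=q^{-j}$, then $a(\hat I)=\rho\,a(I)$ when $j\in A$, and $a(\hat I)=a(I)$ otherwise.
* If $|\omega|=q^j$, then $b(\hat\omega)=\rho\,b(\omega)$ when $j\in B$, and $b(\hat\omega)=b(\omega)$ otherwise.

The ratios $a(I)/|I|^\gamma$ and $b(\omega)/|\omega|^\gamma$ are periodic in $j$. They therefore lie in $[C_0^{-1},C_0]$ for some $C_0=C_0(q,\rho,K,\kappa)$.

*Definition of $J$.* Enclose the given set $J_0$ of $m$ tiles in a rectangle
$$I_0\times\omega_0=[0,q^{-j_0})\times[0,q^{j_1}),\qquad j_0\in A,\quad j_1\in B.$$
The sides of the tiles in this rectangle form two trees. Since $\rho$ is rational, there is a positive integer $\Lambda$ such that $\Lambda a$ and $\Lambda b$ are integer-valued on them. Let $E_I$ and $F_\omega$ be the spaces of Lemma 1, of dimensions $\Lambda a(I)$ and $\Lambda b(\omega)$. Put
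$$W=\sum_{p\in J_0}E_{I_p}\otimes F_{\omega_p},\qquad J=\{\text{tiles }t\subset I_0\times\omega_0:\ E_{I_t}\otimes F_{\omega_t}\subset W\}.$$
Then $J\supset J_0$. By Lemma 2,
$$\Lambda^2C_0^{-2}|U_J|^\gamma\le\dim W\le\Lambda^2C_0^2\,m,$$
so $|U_J|\le(C_0^4m)^{1/\gamma}\le Cm^\kappa$.

If $E_I\otimes F_\omega\subset W$, every tile contained in $I\times\omega$ belongs to $J$. Consequently,
$$s\text{ a top exit},\quad\omega_s\subsetneq\omega\subset\omega_0\quad\Longrightarrow\quad E_{I_s}\otimes F_\omega\not\subset W.\tag{10}$$

*Verification of (S2).* For a top exit $s$, (10) shows that either $\omega_s=\omega_0$ or $F_{\hat\omega_s}\ne F_{\omega_s}$. In both cases $\ell(s)\in B$. Symmetrically, bottom exits have their levels in $A$. Now apply (9).

*Verification of (S1).* Suppose that the lower cell of $t$ is not full. The tiles $s\in Z^-(t)$ are top exits. Their time intervals all contain $I_t$, so they are nested. Their frequency intervals lie in $\omega_t\cap\omega_0$. These are pairwise disjoint, since otherwise one of the tiles would lie between another one and $t$. We claim that
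$$\sum_{s\in Z^-(t),\ \omega_s\subset\omega}b(\omega_s)\le b(\omega)\qquad\text{for every interval }\omega.\tag{11}$$

Suppose not, and let $\omega$ be a minimal interval for which (11) fails. Then $\omega\subset\omega_0$, since otherwise (11) would already fail for $\omega_0\subsetneq\omega$. Let $Z$ be the set of tiles in the sum. It has at least two elements, so $\omega_s\subsetneq\omega$ for all $s\in Z$.

Consider a cover of $\{\omega_s:s\in Z\}$ as in Lemma 1. If it uses an interval containing $\omega$, its $b$-weight is at least $b(\omega)$. Otherwise its useful members are proper subintervals of $\omega$. These satisfy (11), so the weight of the cover is at least $\sum_{s\in Z}b(\omega_s)>b(\omega)$. By (7), it follows that $\sum_{s\in Z}F_{\omega_s}=F_\omega$.

Let $s_0\in Z$ have the shortest time interval. Then
$$E_{I_{s_0}}\otimes F_\omega=\sum_{s\in Z}E_{I_{s_0}}\otimes F_{\omega_s}\subset\sum_{s\in Z}E_{I_s}\otimes F_{\omega_s}\subset W.$$
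This contradicts (10), and (11) is proved.

Take $\omega=\omega_t$ in (11) and use $b(\omega_s)\ge\rho^{-d(s,t)}b(\omega_t)$. This gives the first half of (S1). The second half follows by exchanging time and frequency. ■

### 3.2 Stability and rate of convergence

We write $\ln_+x=\max(\ln x,0)$, and interpret a positive number divided by zero as $+\infty$.

**Theorem 6** *Consider a butterfly dictionary of radix $q$ and coherence $\mu$. Let $\mu<\alpha\le1$ and*
$$\kappa>\min\Big\{\frac{2\ln q}{\ln(\alpha/\mu)},\ \frac{\ln q}{\ln_+(\alpha/(3\mu))}\Big\}.$$
*There is a constant $C=C(q,\mu,\alpha,\kappa)$ such that every set of $m$ tiles lies in a finite set $J$ with $\dim V_J\le Cm^\kappa$ and with the following properties for all $f\in V_J$:*

1. *Weak($\alpha$) General MP selects only tiles of $J$;*
2. *Weak($\alpha$) MP and OMP satisfy $\|r_n\|^2\le\big(1-\frac{\alpha^2}{Cm^\kappa}\big)^n\|f\|^2$;*
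3. *Weak($\alpha$) OMP reaches a zero residual within $Cm^\kappa$ steps.*

**Proof:** We choose $\rho$ and $K$ so that Theorem 5 applies and
$$\eta:=\frac{\nu+\nu^{\lceil K/2\rceil}}{1-\nu^K}<\alpha.$$
If $\kappa$ exceeds the first bound, take a rational $\rho$ slightly below $\alpha/\mu$, and then take $K$ large. If it exceeds the second bound, take $K=1$ and a rational $\rho$ slightly below $\alpha/(3\mu)$. In that case $\eta=2\nu/(1-\nu)<\alpha$.

Let $J$ be given by Theorem 5. The number $N$ of Theorem 4 is then at most $Cm^\kappa$.

Suppose that $0\ne r_n\in V_J$. By (2), each $t\notin J$ satisfies $|\langle r_n,g_t\rangle|\le\eta\lambda_J(r_n)<\alpha\lambda_J(r_n)$, so it cannot be selected. By induction, all selected tiles lie in $J$ and all residuals lie in $V_J$. For Weak MP and Weak OMP, Theorem 4 now gives
$$\|r_{n+1}\|^2\le\|r_n\|^2-\alpha^2\lambda_J(r_n)^2\le(1-\alpha^2/N)\|r_n\|^2.$$
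Finally, Weak OMP selects linearly independent atoms, so it takes at most $\dim V_J$ steps. ■

For $\alpha=1$ and $\mu=q^{-1/2}$, the first bound on $\kappa$ equals $4$. This proves Theorem 1.

The range $\alpha>\mu$ cannot be enlarged in the first statement. On a single Walsh atom, Weak($1/\sqrt2$) MP may select an upper atom of its upper cell. The residual is then a multiple of the other upper atom, and the pursuit can climb through the levels forever.

## 4 MP as an approximation algorithm

### 4.1 A Lebesgue inequality with constant one

For a general $f$, the pursuit may leave $J$. The robustness analysis of [6, 12] stops when it can no longer exclude such a step, which is the source of its penalization factor. We instead choose $J$ so that steps outside $J$ cannot increase the distance from the residual to $V_J$.

**Theorem 7** *Consider a butterfly dictionary of radix $q$ and coherence $\mu$, and let*
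$$\kappa>\min\Big\{\frac{4\ln q}{\ln(1/\mu)},\ \frac{\ln q}{\ln_+(1/(5\mu))}\Big\}.$$
*There is a constant $C=C(q,\mu,\kappa)$ such that, for all $f\in\mathcal H$ and $m,n\ge1$, the residuals of MP satisfy*
$$\|r_n\|^2-\sigma_m(f)^2\le\Big(1-\frac1{Cm^\kappa}\Big)^n\big(\|f\|^2-\sigma_m(f)^2\big).$$

We first strengthen the stability estimate. Let $P_J$ be the orthogonal projection onto $V_J$.

**Lemma 3** *For $\kappa$ as in Theorem 7, there are $\rho$ and $K$ satisfying the hypotheses of Theorem 5 such that every $(\rho,K)$-saturated set $J$ satisfies*
$$2\eta_t\le1+\|P_Jg_t\|^2\qquad(t\notin J).\tag{12}$$

**Proof:** If $\kappa$ exceeds the second bound, take $K=1$ and a rational $\rho$ slightly below $1/(5\mu)$. Then $\eta_t\le2\nu/(1-\nu)\le1/2$.

Otherwise, take a rational $\rho$ slightly below $\mu^{-1/2}$, so that $\kappa>2\ln q/\ln\rho$. For $s\in Z(t)$, put $u_s=|\langle g_s,g_t\rangle|^{1/2}$. Let $u$ be the largest $u_s$, or $0$ if $Z(t)$ is empty. By (1), $u_s\le\rho^{-d(s,t)}$, so (S1) gives $\sum_su_s\le1$. Moreover,
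$$u\le\sqrt\mu,\qquad S_t=\sum_su_s^2,\qquad\|P_Jg_t\|^2\ge u^4.$$

If $u\le1/2$, then $2S_t-u^4\le2u-u^4\le15/16$. If $u>1/2$, then
$$2S_t-u^4\le2u^2+2(1-u)^2-u^4=1-(1-u)^2\big((1+u)^2-2\big)\le1-\tfrac14(1-\sqrt\mu)^2.$$
Thus $2S_t-\|P_Jg_t\|^2$ is at most a constant smaller than $1$ that depends only on $\mu$. Finally, $\eta_t-S_t\le(\delta+\theta)/(1-\theta)$, which tends to zero as $K\to\infty$. Hence (12) holds for large $K$. ■

**Proof:** (of Theorem 7) Fix any $m$ tiles. Enlarge them to a set $J$ by Theorem 5, with the parameters of Lemma 3. With $N=Cm^\kappa$, Theorem 4 gives $\|v\|^2\le N\lambda_J(v)^2$ on $V_J$.

Write $r_n=v_n+w_n$, where $v_n=P_Jr_n$. Let $g_t$ be the next selected atom and put $\beta=\langle r_n,g_t\rangle$. The selection rule gives
$$\lambda_J(v_n)=\lambda_J(r_n)\le|\beta|.\tag{13}$$

If $t\in J$, then $w_{n+1}=w_n$. If $t\notin J$, then $\langle w_n,g_t\rangle=\beta-\langle v_n,g_t\rangle$, and $|\langle v_n,g_t\rangle|\le\eta_t|\beta|$ by (2) and (13). Using (12), we obtain
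$$\begin{aligned}\|w_{n+1}\|^2&=\|w_n\|^2-2\operatorname{Re}\big(\bar\beta\langle w_n,g_t\rangle\big)+|\beta|^2\big(1-\|P_Jg_t\|^2\big)\\&\le\|w_n\|^2-|\beta|^2\big(1+\|P_Jg_t\|^2-2\eta_t\big)\le\|w_n\|^2.\end{aligned}$$

Let $\sigma$ be the distance from $f$ to the span of the original $m$ atoms. We have shown that $\|w_n\|\le\|w_0\|\le\sigma$ for all $n$. By (13),
$$|\beta|^2\ge\|v_n\|^2/N\ge(\|r_n\|^2-\sigma^2)/N.$$
Since $\|r_{n+1}\|^2=\|r_n\|^2-|\beta|^2$, it follows that
$$\|r_{n+1}\|^2-\sigma^2\le(1-1/N)(\|r_n\|^2-\sigma^2).$$
Iterate this inequality. Neither $N$ nor the residuals depend on the chosen tiles, so we may then let $\sigma$ tend to $\sigma_m(f)$. ■

### 4.2 Number of steps

For $\mu=q^{-1/2}$, the two bounds on $\kappa$ are $8$ and $2\ln q/\ln_+(q/25)$. This proves Theorem 2 and, with Theorem 6, the upper bounds for large radix announced in the introduction.

If $\sigma_m(f)>0$ and $0<\varepsilon<1$, Theorem 7 gives
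$$\|r_n\|^2\le(1+\varepsilon)\,\sigma_m(f)^2\qquad\text{whenever}\qquad n\ge Cm^\kappa\ln\frac{\|f\|^2}{\varepsilon\,\sigma_m(f)^2}.$$

One run of MP satisfies these estimates for all $m$ at once. For example, suppose that $\sigma_m(f)=O(m^{-s})$. Taking $m$ to be a small multiple of $(n/\ln n)^{1/\kappa}$ gives $\|r_n\|=O\big((n/\ln n)^{-s/\kappa}\big)$. Thus the convergence order of MP in a butterfly dictionary grows without limit with $s$.

## 5 Expansions on which MP is slow

**Theorem 8** *Consider a Vilenkin wavelet packet dictionary of radix $q$.*

1. *For every $m=q^l$ with $l\ge1$, there is a sum of at most $m$ atoms on which every run of MP or OMP selects $m^2/q$ orthogonal atoms before terminating.*
2. *For every $m\ge2$, there is a sum of at most $m$ atoms on which every run of MP satisfies $\lim_n\|r_n\|^{1/n}\ge e^{-C/m^2}$, where $C$ depends only on $q$.*

*In the Walsh case, the examples are real.*

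The case $q=2$ is Theorem 3. To prove the second statement, we use three large sparse components to force MP to perform three prescribed projections. These turn a sparse remainder into a residual with order $m^2$ orthogonal pieces, which MP must then visit one at a time, forever.

### 5.1 A finite model

Identify the span $\mathcal H_D$ of the atoms in $[0,1)\times[0,q^D)$ with $(\mathbb C^G)^{\otimes D}$, using one factor for each digit of $x$. Let $(e_z)$ be the standard basis of $\mathbb C^G$, and put $\varphi_\xi=q^{-1/2}\chi_\xi$. We use the same symbols with multi-indices for tensor products. The atoms of level $j$ in the rectangle are
$$e_{z_1}\otimes\dots\otimes e_{z_j}\otimes\varphi_{\xi_{j+1}}\otimes\dots\otimes\varphi_{\xi_D},\qquad0\le j\le D.$$

An atom outside the rectangle is orthogonal to $\mathcal H_D$ if its level lies in $[0,D]$. Otherwise, its projection onto $\mathcal H_D$ is a single atom of level $0$ or $D$ multiplied by a scalar of modulus at most $q^{-1/2}$. Hence MP and OMP on $\mathcal H_D$ select only atoms of the rectangle.

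### 5.2 Forcing a projection

Call $B\subset\{1,\dots,D\}$ *left-dense* if, for every $1\le j\le D$, at most $(j-1)/2$ of the first $j$ indices lie outside $B$. Define *right-dense* using the last $j$ indices. Write $\xi_B$ for the restriction of a multi-index to $B$, and fix an injection $o$ from the set of these restrictions into $\mathbb N$.

**Lemma 4** *Let $B$ be left-dense, let $\Xi$ be any set of multi-indices, and let*
$$h=\sum_{\xi\in\Xi}h_\xi\varphi_\xi,\qquad|h_\xi|=4^{-o(\xi_B)}.$$
*Let $w\in\mathcal H_D$, and let $T$ be sufficiently large. In its first $|\Xi|$ steps, every run of MP on $Th+w$ selects each atom $\varphi_\xi$, $\xi\in\Xi$, once. The residual is then $\Pi w$, where $\Pi$ projects onto the orthogonal complement of these atoms.*

*If membership in $\Xi$ depends only on $\xi_B$ and all $h_\xi$ are positive, then $h$ is a combination of at most $q^{|B|}$ atoms.*

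*The same statements hold with the atoms $e_z$ in place of $\varphi_\xi$ when $B$ is right-dense.*

**Proof:** Let $h'$ be the part of the sum over a nonempty set $\Xi'\subset\Xi$, and let $M$ be the largest modulus of its coefficients.

An atom of level $j\ge1$ correlates only with those $\varphi_\xi$ whose last $D-j$ digits have prescribed values, and then with modulus $q^{-j/2}$. Among these $\xi$, at most $q^{(j-1)/2}$ share a given restriction $\xi_B$. The correlation of this atom with $h'$ is therefore at most
$$q^{-j/2}q^{(j-1)/2}M\big(1+\tfrac14+\tfrac1{16}+\cdots\big)=\tfrac43q^{-1/2}M<0.95M.$$
Atoms of level $0$ outside $\Xi'$ are orthogonal to $h'$.

Choose $T$ so that $0.05\,T\min_\xi|h_\xi|>2\|w\|$. Whenever $\|w'\|\le\|w\|$, every best atom for $Th'+w'$ is then indexed by $\Xi'$. The MP step deletes the corresponding term of $h'$ and projects $w'$ orthogonally to that atom. The first statement follows by induction.

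For the sparsity statement, use the Dirac comb identity $\sum_\xi\varphi_\xi=\sqrt q\,e_0$, familiar from the extremal examples in [5]. It shows that $h$ has the factor $e_0$ in each digit outside $B$. Thus $h$ is a combination of at most $q^{|B|}$ atoms of level $D$.

For the last statement, reverse the order of the digits, exchange the two bases, and use $\sum_ze_z=\sqrt q\,\varphi_0$. ■

### 5.3 Phases that correlate weakly with all atoms

Order $G^{4k}$ lexicographically, and put
$$\Phi_1(z)=\prod_{i=1}^k\chi_{z_{4i-2}}(z_{4i-3}),\qquad\Phi_2(z)=\prod_{i=1}^k\chi_{z_{4i}}(z_{4i-1}),\qquad y(z)=2-\sum_{l=1}^{4k}z_lq^{-l}.$$
The product $\Phi=\Phi_1\Phi_2$ is a classical bent function. The weight $y$ is strictly decreasing, with values in $(1,2]$.

**Lemma 5** *For every lexicographic segment $Z\subset G^{4k}$ and every atom $g$ of $\mathcal H_{4k}$,*
$$\Big|\Big\langle\sum_{z\in Z}y(z)\Phi(z)e_z,\ g\Big\rangle\Big|\le8q^{3/2}.$$

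**Proof:** First replace $y$ by $1$. Call a set obtained by fixing some initial digits a cylinder. If $g$ has level $j$, it is supported on a cylinder of size $q^{4k-j}$. There it equals $q^{-(4k-j)/2}$ times a product of characters. The intersection of this cylinder with $Z$ is a disjoint union of cylinders, with at most $2(q-1)$ of each size $q^i$, $i\le4k-j$.

On a cylinder of size $q^i$, the sum of $\Phi$ times a product of characters factors over pairs of digits. By orthogonality of characters, each complete free pair contributes modulus $q$. A possible unpaired free digit contributes at most $q$. The sum thus has modulus at most $q^{(i+1)/2}$, and the inner product is bounded by
$$\frac{2(q-1)\sqrt q}{1-q^{-1/2}}=2q(\sqrt q+1)\le4q^{3/2}.$$
Finally, $y\mathbf 1_Z$ is a positive combination of indicators of segments, with total weight at most $2$. ■

### 5.4 Proof of Theorem 8

For the first statement, apply Lemma 4 with $D=2l-1$, $B=\{1,\dots,l\}$, $w=0$, positive coefficients, and $\Xi$ the set of all multi-indices. Then $h$ has at most $q^l$ terms, and MP selects all $q^{2l-1}$ atoms of level $0$. These atoms are orthogonal, so OMP has the same runs.

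We turn to the second statement.

*A two-step cycle.* In $\mathcal H_6$, put $u_0=\varphi_0^{\otimes6}$ and $u_1=e_0^{\otimes6}$. Their inner product is $\tau=q^{-3}\le1/8$. For $i\in\{0,1\}$, let $\psi_i=u_i-\tau u_{1-i}$. Then $\|\psi_i\|\le1$, and
$$\langle\psi_i,u_i\rangle=1-\tau^2,\qquad\psi_i-(1-\tau^2)u_i=-\tau\psi_{1-i}.\tag{14}$$
Any other atom has correlation at most $q^{-1/2}+\tau<1-\tau^2$ with $\psi_i$. Hence MP on $\psi_0$ multiplies the norm by $\tau$ at each step. This proves the statement for $2\le m<4q^{26}$, if $C$ is large enough.

For larger $m$, let $k\ge1$ be the largest integer with $4q^{2k+24}\le m$, and put $D=4k+24$.

*Three projections.* Label the characters so that $\chi_1$ has maximal order. It then takes every value taken by any character. Choose $Q_i(z)\in G$, depending only on $\Phi_i(z)$, such that $\chi_1(Q_i(z))=\overline{\Phi_i(z)}$. We regard $Q_i$ as a function of the first $4k$ digits of $z\in G^D$. Define two sets of atoms $e_z$ and one set of atoms $\varphi_\xi$ by
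$$\begin{aligned}\Xi_1&=\{z:\ z_{4k+1}=0,\ z_{D-1}\ne Q_1(z)\},\\ \Xi_2&=\{z:\ z_{4k+1}=0,\ z_D\ne Q_2(z)\},\\ \Xi_3&=\{\xi:\ (\xi_{D-1},\xi_D)\ne(1,1)\}.\end{aligned}$$

Let $B_1$ omit exactly the $2k$ digits used by $\Phi_2$, and let $B_2$ omit exactly those used by $\Phi_1$. Both are right-dense. Let $B_3$ omit exactly $2k+2,\dots,4k+1$. It is left-dense. Each $B_i$ has $2k+24$ elements, and these digits determine membership in $\Xi_i$.

Let $h_i$ and $\Pi_i$ be the corresponding vectors, with positive coefficients, and projections from Lemma 4. The vector $h_3$ has the factor $e_0$ in digit $4k+1$. Translate it in that digit by a nonzero element of $G$. This preserves its sparsity and the moduli of its coefficients, and ensures that $\Pi_1h_3=\Pi_2h_3=h_3$.

*The function.* Put
$$w=\Big(\sum_{z\in G^{4k}}y(z)e_z\Big)\otimes e_0^{\otimes16}\otimes\psi_0\otimes\varphi_0\otimes\varphi_0,\qquad f=T_1h_1+T_2h_2+T_3h_3+w.$$
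Since $y$ is a sum of functions of one digit, $w$ is a combination of at most $(1+4k(q-1))q^{22}\le q^{2k+24}$ atoms of level $0$. Thus $f$ has at most $4q^{2k+24}\le m$ terms.

Choose $T_3$, then $T_2$, then $T_1$ sufficiently large. By three applications of Lemma 4, every run of MP passes successively through the residuals
$$T_2\Pi_1h_2+T_3h_3+\Pi_1w,\qquad T_3h_3+\Pi_2\Pi_1w,\qquad\Pi_3\Pi_2\Pi_1w.$$
The second application uses the set $\Xi_2\setminus\Xi_1$, which indexes the terms of $\Pi_1h_2$.

In the term of $w$ indexed by $z$, the first two projections replace the last two factors by $q^{-1}e_{Q_1(z)}\otimes e_{Q_2(z)}$. The third replaces this by $q^{-2}\Phi(z)\,\varphi_1\otimes\varphi_1$. Put
$$U_i=e_0^{\otimes16}\otimes u_i\otimes\varphi_1\otimes\varphi_1,\qquad\Psi_i=U_i-\tau U_{1-i}.$$
Both $U_i$ are atoms of $\mathcal H_{24}$, and the last of the three residuals is
$$q^{-2}\sum_{z\in G^{4k}}y(z)\Phi(z)\,e_z\otimes\Psi_0.\tag{15}$$

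*The slow regime.* For $z^*\in G^{4k}$ and $i\in\{0,1\}$, consider
$$r=\sum_{z\ge z^*}y(z)\Phi(z)\,e_z\otimes\Psi_i-\tau\sum_{z<z^*}y(z)\Phi(z)\,e_z\otimes\Psi_{1-i}.$$
We claim that its unique best atom is $e_{z^*}\otimes U_i$, whose correlation has modulus $y(z^*)(1-\tau^2)>63/64$. There are three kinds of competitors.

* For an atom $e_z\otimes U$ with $z\ge z^*$, the modulus is $y(z)(1-\tau^2)$ if $U=U_i$, and at most $y(z)(q^{-1/2}+\tau)$ otherwise. Since $y$ is strictly decreasing, all these competitors lose.
* For an atom $e_z\otimes U$ with $z<z^*$, the modulus is at most $2\tau\le1/4$.
* An atom of level below $4k$ has the form $g\otimes\varphi_\xi$, with $g$ an atom of $\mathcal H_{4k}$. The sixteen factors $e_0$ give $|\langle\Psi_0,\varphi_\xi\rangle|,|\langle\Psi_1,\varphi_\xi\rangle|\le q^{-8}$. By Lemma 5, the modulus is at most $8(1+\tau)q^{3/2-8}<1/8$.

This proves the claim. By (14), the step replaces $\Psi_i$ by $-\tau\Psi_{1-i}$ in the term indexed by $z^*$.

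From (15) onward, MP therefore sweeps repeatedly through $G^{4k}$. Each sweep takes $q^{4k}$ steps and multiplies the norm by exactly $\tau$. Hence
$$\lim_{n\to\infty}\|r_n\|^{1/n}=\exp\big(-3q^{-4k}\ln q\big).$$
The maximality of $k$ gives $q^{2k}>m/(4q^{26})$, which completes the proof. ■

## 6 Relation to Villemoes' theorem

In the account given in [6], Villemoes' argument confines the pursuit on two Walsh atoms to a space of dimension at most four, and computes the rate case by case. For $m=2$, his constants are much better than ours. Theorem 6 shows that confinement holds for every $m$. Theorem 8 shows that its dimension cannot stay proportional to $m$.

Two atoms also illustrate the role of condition (S2). Take Walsh tiles $p\prec s\prec t$ on consecutive levels. Let $f=g_p\pm g_t$, with the sign chosen so that $f$ has correlations of modulus $1/2$ with its own two atoms. The upper cell of $p$ has a second upper tile $s'\ne s$. It is disjoint from $t$, so $|\langle f,g_{s'}\rangle|=1/\sqrt2$.

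Cancellation across a short gap of levels can thus send the pursuit elsewhere. We exclude such gaps by letting the time and frequency weights grow on separate ranges of levels. This doubles the exponent, from $2$ to $4$. For large radix these cancellations are small, the separation is unnecessary, and the exponent approaches the lower bound $2$.

## 7 Conclusions

In a butterfly dictionary, any coherence below one is enough for Matching Pursuit to compete with best $m$-term approximation for every $m$. The number of steps is polynomial in $m$ and logarithmic in the accuracy. It does not depend on the signal length or on the number of scales.

For Walsh wavelet packets, the optimal exponent lies in $[2,4]$ for exact expansions, and in $[2,8]$ for the Lebesgue inequality with constant one. Its exact value remains open in both cases. So does the case of wavelet packets built from longer filters, whose overlapping time supports do not have the tree structure used here.
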